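# Reconstructing space and trajectory from anonymous Brownian experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anonymous observer of a Markov process records only which pairs of times show the same state. Micali and Zhu proved that the distributions of such records determine an undirected graph. We ask what the records determine when the process is Brownian motion on a Riemannian manifold.

We prove that their distribution, for any positive length of observation, determines the manifold in dimensions at most three and reveals nothing in higher dimensions. We also prove that a single record determines the Brownian trajectory in $\mathbb R^d$, $d\ge2$, up to isometry if and only if $d=2$ and the observation lasts forever.

## 1. Introduction

How much geometry can be learned by someone whose only ability is to recognize a place seen before? Micali and Zhu [12] answered this question for random walks on graphs. Their method relies on an observer who returns to each vertex again and again, until all its edges have been used.

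Many physical systems have a continuum of states, and there such an observer need not exist. Brownian motion in $\mathbb R^3$ visits some points twice, but almost surely none three times [13, Chapter 9]. We show that these double visits suffice to reconstruct the space, though not the observer's own path through it.

### 1.1. Our model

**The process.** Throughout, $M$ is a connected, complete, smooth Riemannian manifold of dimension $d$ without boundary. We assume that its sectional curvature is bounded and its injectivity radius is positive. This includes all closed manifolds and the Euclidean and hyperbolic spaces. We write $\rho$ for its distance and $X$ for Brownian motion started at $o\in M$.

**The observations.** The *anonymous experiment* of length $\ell\in(0,\infty]$ is the set
$$Z=\{(s,t):\ 0\le s,t\le \ell,\ X_s=X_t\}.$$
Its $\sigma$-field is generated by the events $\{X(I)\cap X(I')\neq\emptyset\}$, where $I,I'\subset[0,\ell]$ are compact intervals. Its distribution is denoted by $\mathcal D_\ell$.

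**Note.** For a walk on a graph, $Z$ is equivalent to the list of first-visit ranks used in [12]. In both settings the observer has a clock, but cannot tell that two different states are close.

### 1.2. Our result for reconstructing the space

The first question concerns unlimited independent observers:

*Does $\mathcal D_\ell$ determine $(M,o)$?*

**Theorem 1.** *Fix any $\ell>0$. If $d\le3$ and $(M',o')$ has the same distribution $\mathcal D_\ell$ as $(M,o)$, then there is an isometry $M\to M'$ taking $o$ to $o'$. If $d\geq4$, then $Z$ is almost surely the diagonal.*

In particular, experiments distinguish all non-isometric closed three-manifolds, including isospectral ones. Arbitrarily short experiments suffice, whereas on graphs the length must in general be exponential in the radius to be reconstructed [12, Theorem 2]. We give no bound on the number of experiments needed for an approximate reconstruction.

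### 1.3. Our results for reconstructing the trajectory

The second question concerns a single observer:

*Does $Z$ determine the distances $\rho(X_s,X_t)$?*

**Theorem 2.** *Suppose that $d\le3$, that $X$ is recurrent, and that $\ell=\infty$. Then almost surely all distances $\rho(X_s,X_t)$, and hence $(M,o)$, can be recovered from $Z$ by a measurable rule that does not depend on $M$.*

One might expect the same for a finite experiment in a known space. A planar Brownian path crosses itself in every time interval, and each crossing constrains its shape. Nevertheless, the path can be bent.

**Theorem 3.** *Let $B$ be Brownian motion in $\mathbb R^d$ started at $0$. Suppose that $d=2$ and $\ell<\infty$, or that $d=3$ and $\ell\le\infty$. For every finite $t\in(0,\ell]$, the distance $|B_t|$ is not almost surely equal to a measurable function of $Z$.*

Together, the three theorems show that in $\mathbb R^d$, $d\ge2$, the experiment determines the trajectory up to isometry exactly when $d=2$ and $\ell=\infty$.

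### 1.4. Related work

**Inference from random walks.** The observation model comes from [12], as does the idea of encoding a graph by a walk that uses each edge twice. Return times give spectral information about a finite graph [3], and intersection counts give estimates of its size [2]. These works concern discrete spaces, where a prescribed pattern of coincidences can have positive probability.

**Brownian self-intersections.** The critical dimension for double points in $\mathbb R^d$ is due to Dvoretzky, Erdős and Kakutani [4]. Evans, Pitman and Tang [5] study the differences $t-s$ for $(s,t)\in Z$. The relation $Z$ itself appears in Bäumler and Hutchcroft's work on random quotients of the line [1]. Pemantle, Peres, Pitman and Yor [14] study the recovery of a Brownian path from different data, the occupation measure of its spherical projection. We know of no earlier work on either of our questions.

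**Methods.** Theorem 1 ends with Gromov's reconstruction of a space from a random distance matrix [7]. Theorem 3 uses Lawler's estimates for cut times [10]; for the decomposition of a planar path at these times, see Virág [17]. Our proof follows the Mermin–Wagner principle of spreading a deformation over many places. Richthammer [15] adapted such deformations to hard constraints in particle systems.

### 1.5. Roadmap

Section 2 fixes notation and proves two lemmas. Sections 3, 4 and 5 each prove one theorem.

## 2. Notation and preliminaries

Positive constants $c,C$ may change from line to line. Two paths *meet* if their ranges intersect. We write $dx$ for volume and $p_t(x,y)$ for the heat kernel of $\Delta/2$, which is smooth, symmetric and positive.

We use the following standard facts [9,11]. The process does not explode, and balls of radius $r$ have volume at most $Cr^de^{Cr}$. For $t$ in a bounded interval,
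$$ct^{-d/2}e^{-C\rho(x,y)^2/t}\le p_t(x,y)\le Ct^{-d/2}e^{-c\rho(x,y)^2/t},\tag{2.1}$$
$$\mathbb P_x\Big(\sup_{s\le t}\rho(x,X_s)>r\Big)\le Ce^{-cr^2/t}.\tag{2.2}$$
Varadhan's formula states that
$$\rho(x,y)^2=\lim_{t\to0}-2t\log p_t(x,y).\tag{2.3}$$

In the next two lemmas, $X,X'$ are independent Brownian motions started at $y,y'$. The first is a standard second moment argument.

**Lemma 2.1.** *Let $d\le3$ and $t\le1$.*

*(a) If $\rho(y,y')\le K\sqrt t$, then $X[t/2,t]$ meets $X'[t/2,t]$ with probability at least $c(K)>0$.*

*(b) If $\rho(y,y')\le a\sqrt t$, then $X[0,t]$ and $X'[0,t]$ are disjoint with probability at most $\psi(a)$, where $\psi(a)\to0$ as $a\to0$.*

**Proof.** (a) For $\delta\le t$, let $L_\delta=\iint_{[t/2,t]^2}p_\delta(X_a,X'_b)\,da\,db$. Then
$$\mathbb EL_\delta=\iint p_{a+b+\delta}(y,y')\,da\,db\ge c(K)t^{2-d/2}.$$
To estimate $\mathbb E[p_\delta(X_a,X'_b)p_\delta(X_{a'},X'_{b'})]$, bound the density of $X'_{\min(b,b')}$ by $Ct^{-d/2}$. The remaining kernels form a cycle through $X_{\min(a,a')}$ of total time $|a-a'|+|b-b'|+2\delta$. So the expectation is at most $Ct^{-d/2}(|a-a'|+|b-b'|)^{-d/2}$.

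Since $d<4$, this gives $\mathbb EL_\delta^2\le Ct^{4-d}$. If the paths do not meet, then $L_\delta\to0$ as $\delta\to0$. The Paley–Zygmund inequality now gives (a).

(b) Let $t_j=2^{-j}t$ for $1\le j\le m=\lfloor\log_2a^{-2}\rfloor$. Call $j$ *close* if $\rho(X_{t_j},X'_{t_j})\le K\sqrt{t_j}$, where $K\ge2$. By (2.2) and Markov's inequality, at least half the indices are close except with probability $Ce^{-cK^2}$. At each close index, the paths meet during $[t_j,2t_j]$ with conditional probability at least $c(K)$. So they are disjoint with probability at most $Ce^{-cK^2}+(1-c(K))^{m/2}$. Let $a\to0$ and then $K\to\infty$. □

The second lemma says that paths rarely come close without meeting. There is no first pair of times at which they come close, so we stop one path at a time. This is a martingale analogue of Solyanik's estimate for the strong maximal function [16].

**Lemma 2.2.** *Suppose that two independent Brownian motions of duration $b$, started within distance $\delta$, are always disjoint with probability at most $q$. Then for every $a>0$,*
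$$\mathbb P\big(X[0,a+b]\cap X'[0,a+b]=\emptyset,\ \ \rho(X[0,a],X'[0,a])<\delta\big)\le2\sqrt q.$$

**Proof.** Let $s,t$ range over the rationals in $[0,a]$. For any event $A$ and filtration $(\mathcal G_s)$,
$$\mathbb P\big(A\cap\{\inf_s\mathbb P(A\mid\mathcal G_s)<\lambda\}\big)\le\lambda.\tag{2.4}$$
For finitely many times this follows by stopping when the conditional probability first falls below $\lambda$. The general case is an increasing limit.

Let $A$ be the disjointness event, and let $\mathcal F,\mathcal F'$ be the filtrations of the two paths. Put
$$A'=A\cap\{\inf_s\mathbb P(A\mid\mathcal F_s\vee\mathcal F'_\infty)\ge\lambda\},\qquad A''=A'\cap\{\inf_t\mathbb P(A'\mid\mathcal F_\infty\vee\mathcal F'_t)\ge\lambda\}.$$
By (2.4), $\mathbb P(A\setminus A'')\le2\lambda$. By independence, on $A''$ we have
$$\mathbb P(A\mid\mathcal F_s\vee\mathcal F'_t)=\mathbb E\big[\mathbb P(A\mid\mathcal F_s\vee\mathcal F'_\infty)\,\big|\,\mathcal F_\infty\vee\mathcal F'_t\big]\ge\lambda^2 .$$
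The left side is at most $q$ whenever $\rho(X_s,X'_t)<\delta$. For $\lambda>\sqrt q$, there is therefore no such pair $(s,t)$ on $A''$. □

## 3. Theorem 1: reconstructing the space

The probability that prescribed short pieces of the path meet in pairs is asymptotic to an integral of heat kernels. Limits of these integrals describe patterns with arbitrarily many visits to each point, even when the process cannot realize those patterns. Such patterns determine the metric.

### 3.1. Patterns with double visits

A *word* is a sequence $w=(w_0,\dots,w_n)$ with $w_0=0$ that uses each of the letters $0,\dots,k$. Given positive times $\tau=(\tau_1,\dots,\tau_n)$, define
$$\Phi(w,\tau)=\int_{M^k}\prod_{i=1}^np_{\tau_i}(x_{w_{i-1}},x_{w_i})\,dx_1\cdots dx_k,\qquad x_0=o.$$

Choose $L$ with $\sup_x\int e^{-L\rho(x,y)}dy<\infty$, and let $g(x)=\prod_ie^{-L\rho(x_{w_{i-1}},x_{w_i})}$. Keeping only the factors of a spanning tree shows that $g$ is integrable. If each argument of each kernel in $\Phi$ is moved by at most $R$, then (2.1) bounds the resulting product by
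$$Ce^{2nLR}g(x).\tag{3.1}$$
This bound is uniform for $\tau$ in a compact subset of $(0,\infty)^n$.

Call $w$ *paired* if $0$ occurs once and every other letter occurs twice. Put $t_i=\tau_1+\dots+\tau_i$. Let $A_\varepsilon$ be the event that $X[t_i,t_i+\varepsilon]$ meets $X[t_j,t_j+\varepsilon]$ whenever $w_i=w_j$. For independent standard Brownian motions in $\mathbb R^d$, set
$$\kappa_d=\int_{\mathbb R^d}\mathbb P\big(B[0,1]\text{ meets }v+B'[0,1]\big)\,dv<\infty.$$
This is positive for $d\le3$ by Lemma 2.1, and zero for $d\ge4$ by [4].

**Lemma 3.1.** *For every paired word, $\varepsilon^{-dk/2}\,\mathbb P(A_\varepsilon)\to\kappa_d^k\,\Phi(w,\tau)$ as $\varepsilon\to0$. The left side is bounded locally uniformly in $\tau$.*

**Proof.** For each letter $a\neq0$, take two Brownian pieces of duration $\varepsilon$, started at $x_a$ and $x'_a$, with all pieces independent. Assign them to the two occurrences of $a$. Let $y_i,z_i$ be the initial and final points of the piece in position $i$. By the Markov property,
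$$\mathbb P(A_\varepsilon)=\int\mathbb E\Big[\mathbf 1_{\{\text{each pair meets}\}}\,p_{\tau_1}(o,y_1)\prod_{i\ge2}p_{\tau_i-\varepsilon}(z_{i-1},y_i)\Big]\prod_adx_a\,dx'_a.$$

Apply (3.1) with $R$ the sum of the diameters of the pieces. By (2.2) and Cauchy–Schwarz, the expectation is at most
$$Cg(x)\prod_ae^{-c\rho(x_a,x'_a)^2/\varepsilon}.$$
This proves the boundedness assertion. It also shows that the region where some $\rho(x_a,x_a')>K\sqrt\varepsilon$ contributes at most $\varepsilon^{dk/2}$ times a quantity tending to zero as $K\to\infty$.

On the remaining region, substitute $x'_a=\exp_{x_a}(\sqrt\varepsilon\,v_a)$. Each Jacobian is $\varepsilon^{d/2}(1+o(1))$. The product of kernels is bounded and converges in probability to the integrand of $\Phi$. By dominated convergence, it remains to show that the meeting probability of one pair tends to its Euclidean value for almost every $v$.

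Let $D_\varepsilon(\theta)$ be $\varepsilon^{-1/2}$ times the distance between the two pieces stopped at time $\theta\varepsilon$. In rescaled normal coordinates, the coefficients of the generator converge locally uniformly to the Euclidean ones. Hence $D_\varepsilon(\theta)$ converges in law to the distance $D(\theta)$ between $B[0,\theta]$ and $v+B'[0,\theta]$. Thus
$$\limsup_{\varepsilon\to0}\mathbb P(D_\varepsilon(1)=0)\le\mathbb P(D(1)=0),$$
which settles $d\ge4$. For $d\le3$, Lemmas 2.1 and 2.2 give
$$\mathbb P(D_\varepsilon(1)=0)\ge\mathbb P(D_\varepsilon(1-b)<\delta)-2\sqrt{\psi(\delta/\sqrt b)}.$$
Letting $\varepsilon\to0$ and then $\delta\to0$ yields the lower bound $\mathbb P(D(1-b)=0)$. By scaling, its integral over $v$ is $(1-b)^{d/2}\kappa_d$. As $b\to0$, it therefore increases to $\mathbb P(D(1)=0)$ for almost every $v$. □

### 3.2. Patterns with arbitrarily many visits

**Lemma 3.2.** *Suppose that $d\le3$ and that $(M,o)$ and $(M',o')$ have the same $\mathcal D_\ell$. Then they have the same $\Phi(w,\tau)$ for every word $w$ and all times with $\sum_i\tau_i<\ell$.*

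**Proof.** By Lemma 3.1 with $k=1$, the order of $\mathbb P(A_\varepsilon)$ forces $\dim M'=d$. The same lemma then gives the claim for paired words.

A nonzero letter that occurs once can be integrated out. Suppose a nonzero letter $a$ occurs $m\ge3$ times. Replace its first occurrence by a new letter $a'$. Replace its second occurrence by $a',a$, with time $\delta$ between them. Now $a'$ occurs twice and $a$ occurs $m-1$ times.

The new factor $p_\delta(x_{a'},x_a)$ displaces $x_a$ from $x_{a'}$ by a Brownian step of duration $\delta$. By (2.2) and (3.1), the new integral tends to the old one as $\delta\to0$. Induction now covers all words in which $0$ occurs once.

Finally, if $0$ recurs, replace all its occurrences by a new letter and prepend a step of duration $\delta$ from $0$. The same limiting argument applies. □

### 3.3. Proof of Theorem 1

Let $d\le3$. For a finite list of pairs $(i_e,j_e)$ from $\{0,\dots,k\}$, repetitions allowed, consider
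$$\int_{M^k}\prod_{i=1}^kp_{s_i}(o,x_i)^2\prod_ep_{\tau_e}(x_{i_e},x_{j_e})^2\,dx_1\cdots dx_k.\tag{3.2}$$
The underlying multigraph is connected and all its edges are doubled, so it has an Euler circuit from $0$. By Lemma 3.2, the integral is the same on $M$ and $M'$ when all the times are small.

For $\operatorname{Re}z>2a>0$, the spectral theorem extends the heat kernel holomorphically by
$$p_z(x,y)=\langle e^{(z-2a)\Delta/2}p_a(x,\cdot),\,p_a(y,\cdot)\rangle.$$
Both $|p_z(x,y)|$ and $\|p_z(o,\cdot)\|_2^2$ are at most $\sup_xp_{2a}(x,x)<\infty$. So the integrand in (3.2) is holomorphic in the times, with locally bounded $L^1$ norm. The integral is thus holomorphic when the times have positive real parts, and the equality extends to all positive times.

Now set every $s_i=1$. Let $x_0=o$, and let $x_1,x_2,\dots$ be independent points with density $p_1(o,\cdot)^2/p_2(o,o)$. The normalizing constant is itself of the form (3.2). These integrals therefore give all joint moments of the bounded random variables $p_\tau(x_i,x_j)^2$, for rational $\tau>0$, and so determine their joint law.

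By (2.3), the array $(\rho(x_i,x_j))_{i,j\ge0}$ has the same law as its counterpart on $M'$. Couple the two samples so that the arrays are equal. Both samples are almost surely dense, so $x_i\mapsto x_i'$ extends to a distance-preserving bijection taking $o$ to $o'$. It is a Riemannian isometry by the Myers–Steenrod theorem.

Now let $d\ge4$, and let $I,I'\subset(0,\infty)$ be disjoint compact intervals. If $X(I)$ meets $X(I')$, then $X[s,s+\varepsilon]$ meets $X[t,t+\varepsilon]$ for a set of pairs $(s,t)$ of area at least $\varepsilon^2$ near $I\times I'$. By Lemma 3.1 and dominated convergence, the expected area of this set is $o(\varepsilon^{d/2})=o(\varepsilon^2)$. So the event has probability zero. Since points are polar, $X$ does not return to $o$ either. ■

## 4. Theorem 2: one experiment in a recurrent space

The observer treats two short pieces of the path as landmarks and counts later journeys between them.

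Fix rational $s,t\ge0$ and $\eta>0$, and let $\Gamma=X[s,s+\eta]$ and $\Gamma'=X[t,t+\eta]$. By Lemma 2.1(a), an arbitrarily short initial piece of a Brownian path is nonpolar with probability at least $c$. By Blumenthal's zero–one law it is nonpolar almost surely. Hence so are $\Gamma$ and $\Gamma'$.

Let $f_\varepsilon(x)$ be the probability that an independent Brownian motion from $x$ hits $\Gamma$ by time $\varepsilon$. Define $f_\varepsilon'$ similarly for $\Gamma'$. Invariance of volume gives
$$\lceil1/\varepsilon\rceil\int f_\varepsilon\ge\int f_1>0.$$
By (2.2), the mass of $f_\varepsilon$ outside any fixed neighborhood of $\Gamma$ is $O(e^{-c/\varepsilon})$. After normalization, $f_\varepsilon$ therefore concentrates near $\Gamma$ as $\varepsilon\to0$, and $f_\varepsilon'$ near $\Gamma'$.

For rational $\varepsilon,\tau>0$, let $N_\tau(m)$ count the integers $1\le j\le m$ such that $X[j,j+\varepsilon]$ meets $\Gamma$ and $X[j+\varepsilon+\tau,j+2\varepsilon+\tau]$ meets $\Gamma'$. This count is a function of $Z$.

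By recurrence, the unit time shift is conservative and ergodic for the path measure $\int\mathbb P_x\,dx$ [8]. Given the path up to an integer time $n>\max(s,t)+\eta$, the law of the path after $n+1$ is absolutely continuous with respect to this measure. Hopf's ratio ergodic theorem and reversibility give, almost surely,
$$\lim_{m\to\infty}\frac{N_\tau(m)}{N_1(m)}=\frac{\iint f_\varepsilon(x)p_\tau(x,y)f'_\varepsilon(y)\,dx\,dy}{\iint f_\varepsilon(x)p_1(x,y)f'_\varepsilon(y)\,dx\,dy}.$$

The limit superior as $\varepsilon\to0$ lies between the extremes of $p_\tau/p_1$ on $\Gamma\times\Gamma'$. Letting $\eta\to0$ recovers $(p_\tau/p_1)(X_s,X_t)$, and (2.3) then recovers $\rho(X_s,X_t)$. Continuity extends this to all $s,t$. A recurrent path is dense, so its completion is $M$. ■

## 5. Theorem 3: the trajectory can be bent

At a cut time, where the past and the future are disjoint, one would like to rotate the future without changing $Z$. The obstacle is that the two halves approach each other at all small scales. We therefore share an infinitesimal rotation among many approximate cut times at which they are well separated.

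This produces a vector field on path space that changes $|B_t|$ and preserves $Z$ outside a thin strip around the diagonal. The main point is that its divergence stays bounded in $L^2$ as the strip shrinks.

### 5.1. Approximate cut times

By scaling, assume $t=3\le\ell$. Let $T=\ell$ if $\ell<\infty$, and $T=3$ otherwise. Extend $B$ to a two-sided Brownian motion. Constants may depend on $T$, but never on the small parameter $h$ introduced below.

We use the following theorem of Lawler [10]; see also [6, (1.2)]. For $d=2,3$ there is $\zeta\in(0,1)$ such that independent Brownian motions started at distance $\delta\le\sqrt r$ satisfy
$$c(\delta^2/r)^\zeta\le\mathbb P(B^1[0,r]\cap B^2[0,r]=\emptyset)\le C(\delta^2/r)^\zeta.\tag{5.1}$$
The upper bound is trivial for $\delta>\sqrt r$.

Put $c_0=\min(\zeta/2,1/5)$, and set
$$\beta=\tfrac12-\alpha^2,\qquad\gamma=\tfrac12+\alpha,$$
where $0<\alpha<c_0/3$ is so small that $\zeta+2(\gamma-\beta)<1$. Let $H$ and $H^+$ be the $\beta$-Hölder constants of $B$ on $[0,3]$ and $[-4T,5T]$ respectively. Both are almost surely finite.

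For small $h>0$, let $U=[1,3/2]\cap2h\mathbb Z$. For $u\in U$ define
$$E_u=\{B[0,u-h]\cap B[u+h,3]=\emptyset\},$$
$$E_u(r)=\{B[u-r,u-h]\cap B[u+h,u+r]=\emptyset\},$$
where $E_u(r)$ is the certain event if $r<h$. Conditioning on $B_{u+h}-B_{u-h}$ in (5.1) gives
$$\mathbb P(E_u(r))\le C(h/r)^\zeta\ \text{ for all }r>0,\qquad\mathbb P(E_u(4T))\ge ch^\zeta.\tag{5.2}$$

The next estimate is essentially in [10]. We derive the form that we need.

**Lemma 5.1.** *For $u,v\in U$, we have $\mathbb P(E_u\cap E_v)\le Ch^{2\zeta}(|u-v|\vee h)^{-\zeta}$.*

**Proof.** The case $u=v$ follows from (5.2). Suppose $v-u=2r$, so that $h\le r\le1/4$.

Write $\xi_u=B_{u+r}-B_{u-r}=\sum_{j\ge0}\xi_{u,j}$, where $\xi_{u,j}$ collects the increments at time distance between $r2^{-j-1}$ and $r2^{-j}$ from $u$. The variable $\xi_{u,j}$ is independent of $E_u(r2^{-j-1})\supset E_u(r)$. Hence
$$\mathbb E[|\xi_{u,j}|^2;E_u(r)]\le Cr2^{-j}(2^jh/r)^\zeta.$$
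Since $\zeta<1$, Minkowski's inequality gives $\mathbb E[|\xi_u|^2;E_u(r)]\le Cr(h/r)^\zeta$.

On $E_u\cap E_v$, both $E_u(r)$ and $E_v(r)$ occur. In addition, the pieces of duration $1/2$ before $u-r$ and after $v+r$ are disjoint. Given the increments on $[u-r,v+r]$, this last event has probability at most
$$C|\xi_u+\xi_v|^{2\zeta}\le Cr^\zeta\big(1+(|\xi_u|^2+|\xi_v|^2)/r\big).$$
The increments around $u$ and around $v$ are independent, so the total probability is at most $Cr^\zeta(h/r)^{2\zeta}$. □

Thus $h^{1-\zeta}\sum_u\mathbf 1_{E_u}$ is bounded in $L^2$. Consequently, for every event $Q$,
$$h^{1-\zeta}\sum_{u\in U}\mathbb P(E_u\cap Q)\le C\sqrt{\mathbb P(Q)}.\tag{5.3}$$

### 5.2. Many cut times are well separated

Define
$$\sigma_u(L)=\inf\left\{\frac{|B_t-B_s|}{((t-s)\wedge1)^\gamma}:\ 0\le s\le u-h,\ \ u+h\le t\le L\right\},\qquad\sigma_u=\sigma_u(\ell).$$

**Lemma 5.2.** *For fixed $K$ and all sufficiently small $\eta>0$, uniformly in $h$ and $u$,*
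$$\mathbb P\big(E_u(4T),\ H^+\le K,\ \sigma_u(T)<2\eta\big)\le C_K\,\eta^{c_0}h^\zeta.$$

**Proof.** Let $B^1_s=B_{u-s}-B_u$ and $B^2_t=B_{u+t}-B_u$. Suppose $\sigma_u(T)<2\eta$. After possibly exchanging the two paths, there is a scale $r=2^jh\le T$, $j\ge0$, such that
$$|B^1_s-B^2_t|<a\sqrt r\quad\text{for some }s\in[h,2r],\ t\in[r,2r],\tag{5.4}$$
where $a=8\eta r^\alpha<1$.

Let $N_r$ be the event that (5.4) holds, that $E_u(3r)$ holds, and that $|B^i_s|\le Ks^\beta$ for $s\le3r$ and $i=1,2$. We claim that
$$\mathbb P(N_r)\le C(h/r)^\zeta a^{c_0}r^{-\alpha^2}.\tag{5.5}$$

*The case $d=2$.* Condition on both paths up to time $r/2$. The event $E_u(r/2)$ contributes a factor $C(h/r)^\zeta$. Except with conditional probability $Ca$, we have $|B^1_{2r}-B^1_r|\ge2\sqrt{ar}$.

Now reveal $B^1$, and stop $B^2$ at the first time in $[r,2r]$ when it is within $a\sqrt r$ of $B^1[h,2r]$. That curve also reaches distance $\sqrt{ar}$ from the stopping point. Beurling's estimate (see [6, Proposition 3.1]) says that planar Brownian motion reaches distance $R$ while avoiding a curve from distance $\delta$ to distance $R$ with probability at most $C(\delta/R)^{1/2}$. Here this is $Ca^{1/4}$. The probability of failing to travel distance $\sqrt{ar}$ within time $r$ is at most $a$. This proves (5.5).

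*The case $d=3$, with $s\ge r\sqrt a$ in (5.4).* Condition on both paths up to time $r'=\max(h,r\sqrt a)$. The event $E_u(r')$ has probability at most $C(h/r)^\zeta a^{-\zeta/2}$. Apply Lemma 2.2 to the continuations, with $b=r$ and $\delta=a\sqrt r$. By (5.1) we may take $q=Ca^{2\zeta}$. This case therefore contributes at most $C(h/r)^\zeta a^{\zeta/2}$.

*The case $d=3$, with $s<r\sqrt a$ in (5.4).* Here
$$|B^2_t|\le a\sqrt r+K(r\sqrt a)^\beta\le Ca^{1/5}r^\beta=:b.$$
Brownian motion from $x$ hits the ball of radius $b$ about $0$ with probability at most $b/|x|$. Given the paths up to time $r/2$, the expectation of $1/|B^2_r|$ is at most $C/\sqrt r$. This case contributes at most $C(h/r)^\zeta a^{1/5}r^{-\alpha^2}$, which completes the proof of (5.5).

On $N_r$, the two positions at time $3r$ are within distance $Cr^\beta$. By (5.1), the continuations are disjoint for one more unit of time with conditional probability at most $Cr^{2\beta\zeta}$. This disjointness is required by $E_u(4T)$. Scale $r$ therefore contributes at most $Ch^\zeta\eta^{c_0}r^{c_0\alpha-3\alpha^2}$. The exponent of $r$ is positive, so we can sum over the scales. □

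Let $J$ be the skew-symmetric matrix that generates rotations of the first two coordinates, and put
$$Y_u=\langle B_u,J(B_3-B_u)\rangle.$$

**Lemma 5.3.** *There are $K,\eta,c>0$ such that, for all small $h$,*
$$h^{1-\zeta}\sum_{u\in U}\mathbb P\big(\sigma_u\ge2\eta,\ H\le K,\ |Y_u|\ge\eta\big)\ge c.$$

**Proof.** By (5.2), $h^{1-\zeta}\sum_u\mathbb P(E_u(4T))\ge4c_1$ for some $c_1>0$. By (5.3), we can choose $K$ so that imposing $H^+\le K$ removes at most $c_1$. By Lemma 5.2, imposing $\sigma_u(T)\ge2\eta_1$ removes at most another $c_1$ when $\eta_1$ is small.

Given the increments on $[u-\frac12,u+\frac12]$, the vectors $B_u$ and $B_3-B_u$ are independent Gaussians with covariance at least half the identity. Considering separately the cases $|JB_u|<\sqrt{\eta_1}$ and $|JB_u|\ge\sqrt{\eta_1}$ gives
$$\mathbb P\big(E_u(1/2),\ |Y_u|<\eta_1\big)\le Ch^\zeta\sqrt{\eta_1}.$$
For small $\eta_1$, the events
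$$G_u=\{\sigma_u(T)\ge2\eta_1,\ H\le K,\ |Y_u|\ge\eta_1\}\subset E_u$$
therefore satisfy $h^{1-\zeta}\sum_u\mathbb P(G_u)\ge c_1$. This proves the lemma for finite $\ell$.

Suppose $\ell=\infty$, so that $d=3$ and $T=3$. Each $G_u$ is determined by the path on $[0,3]$. Given that path, let $\pi_\eta$ be the probability that $B[3,\infty)$ stays at distance at least $2\eta$ from $B[0,2]$.

Almost surely, $B[0,2]$ omits $B_3$ and has zero two-dimensional Hausdorff measure [13, Chapter 4]. Radial projection then shows that some ray from $B_3$ misses it. With positive probability, Brownian motion follows a long segment of this ray closely and then escapes. Hence $\lim_{\eta\to0}\pi_\eta>0$ almost surely.

For $\eta\le\eta_1$, (5.3) shows that the sum in the lemma is at least
$$h^{1-\zeta}\sum_u\mathbb E[\mathbf 1_{G_u}\pi_\eta]\ge\eta\Big(c_1-C\sqrt{\mathbb P(\pi_\eta<\eta)}\Big).$$
This is positive for small $\eta$, and does not depend on $h$. □

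### 5.3. The vector field

Fix $K$ and $\eta$ from Lemma 5.3. *Rotation at $u$* by the angle $\theta$ keeps the path up to time $u$ and replaces $B_t$ by $B_u+e^{\theta J}(B_t-B_u)$ for $t\ge u$. These maps commute and preserve Wiener measure, so they define an action of the torus $(\mathbb R/2\pi\mathbb Z)^U$. Write $D_u$ for the derivative in the direction of rotation at $u$.

Let $f,g$ be Lipschitz on almost every orbit, and square integrable together with their derivatives. Then
$$\mathbb E[f\,D_ug]=-\mathbb E[g\,D_uf],\qquad\mathbb E[D_uf\,D_vg]=\mathbb E[D_vf\,D_ug].\tag{5.6}$$
Both identities follow from Fourier series on each orbit, followed by averaging over the path.

Rotation at $v$ changes $|B_t-B_s|$, for $s<t$, only if $s<v<t$. In that case it has the same effect as rotating $B_s$ about $B_v$ in the opposite direction. Hence
$$\big|D_v|B_t-B_s|\big|\le|B_v-B_s|\le H(v-s)^\beta\le2H((t-s)\wedge1)^\beta.$$
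If such a pair also occurs in the definition of $\sigma_u$, then $(t-s)\wedge1\ge|u-v|\vee h$. Since $H$ is bounded on almost every orbit, the functions $H$, $\sigma_u$ and $Y_u$ are Lipschitz there. Almost everywhere,
$$|D_vH|\le H,\qquad|D_v\sigma_u|\le2H(|u-v|\vee h)^{\beta-\gamma},\qquad|Y_u|+|D_vY_u|\le CH^2.\tag{5.7}$$

Let $\varphi(x)=\min(1,(x-1)_+)$. Our vector field is $\sum_uw_uD_u$, and its divergence is $\Lambda$, where
$$w_u=h^{1-\zeta}\,Y_u\,\varphi(\sigma_u/\eta)\,\big(1-\varphi(H/K)\big),\qquad\Lambda=\sum_{u\in U}D_uw_u.$$
Let $F=|B_3|^2/2$ and $Z_h=\{(s,t)\in Z:|t-s|\ge\sqrt h\}$.

**Lemma 5.4.** *For all small $h$:*

*(a) $\mathbb E\Lambda^2\le C$;*

*(b) $\mathbb E[F\Lambda]\le-c$;*

*(c) $\mathbb E[G\Lambda]=0$ for every square integrable function $G$ of $Z_h$.*

**Proof.** The function $w_u$ and its derivatives vanish outside the event $V_u=\{\sigma_u\ge\eta,\ H\le2K\}\subset E_u$.

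(a) By (5.7),
$$|D_vw_u|\le Ch^{1-\zeta}(|u-v|\vee h)^{\beta-\gamma}\,\mathbf 1_{E_u}.$$
The second identity in (5.6) lets us replace the large derivatives $D_uw_u$ by the smaller derivatives $D_vw_u$. Together with Lemma 5.1, it gives
$$\mathbb E\Lambda^2=\sum_{u,v}\mathbb E[D_vw_u\,D_uw_v]\le Ch^2\sum_{u,v}(|u-v|\vee h)^{-\zeta-2(\gamma-\beta)}.$$
This is bounded because $\zeta+2(\gamma-\beta)<1$.

(b) Since $J$ is skew-symmetric, $D_uF=\langle B_3,J(B_3-B_u)\rangle=Y_u$. So (5.6) gives $\mathbb E[F\Lambda]=-\sum_u\mathbb E[w_uY_u]$. Each $w_uY_u$ is nonnegative, and it is at least $h^{1-\zeta}\eta^2$ on the event in Lemma 5.3.

(c) Suppose that $V_u$ holds, that $s\le u\le t$, and that $t-s\ge\sqrt h$. Comparing $s$ with $\min(s,u-h)$ and $t$ with $\max(t,u+h)$ gives
$$|B_t-B_s|\ge\eta h^{\gamma/2}-4Kh^\beta.$$
This is positive for small $h$, because $\gamma/2<\beta$.

Thus, on $V_u$, no pair in $Z_h$ straddles $u$. Pairs on the same side of $u$ are unaffected by rotation at $u$. On each circle of rotations at $u$, the function $G$ is therefore constant on the part lying in $V_u$. The derivative $D_uw_u$ vanishes off that part and has integral zero around the circle. Hence $\mathbb E[G\,D_uw_u]=0$ for every $u$. □

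### 5.4. Proof of Theorem 3

Take $G=\mathbb E[F\mid Z_h]$. By Lemma 5.4 and Cauchy–Schwarz,
$$c\le\big|\mathbb E[(F-G)\Lambda]\big|\le C\,\big\|F-\mathbb E[F\mid Z_h]\big\|_2.$$
As $h\downarrow0$, the $\sigma$-fields of $Z_h$ increase and together generate that of $Z$. Martingale convergence gives $\|F-\mathbb E[F\mid Z]\|_2\ge c/C>0$. Hence $|B_3|$ is not a function of $Z$. ■
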